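# The Compact Sets on Which Uniform Convergence of Sub-Gradients Can Require Extended Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

If stochastic convex functions on $\mathbb{R}^d$ converge point-wise in probability to a differentiable limit, then their measurable sub-gradients converge uniformly on compact sets, in a probability extended to the universal completion of the σ-algebra; see Kemp (2020). I characterize the compact sets on which this extension can always be dispensed with. The uniform error is measurable in the original σ-algebra, for every such function, sub-gradient and limit, if and only if the set has no ridge, meaning that no wedge with a $C^1$ edge touches it from outside, to first order, at uncountably many points. No subset of the line has a ridge. When $d\ge2$, every compact convex set with more than one point has a ridge, but every compact set can be made free of ridges by an arbitrarily small homeomorphism.

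JEL Classification: C10.

Keywords: Convex functions, sub-gradients, measurability, analytic sets, extended probability measure, tangent cones

## 1. Introduction

The asymptotic theory of estimators that minimize convex objective functions rests on the fact that point-wise convergence in probability of such functions is automatically uniform on compact sets; see Andersen and Gill (1982) and Pollard (1991). Kemp (2020) proves the corresponding result for measurable sub-gradients when the limit is differentiable. Because a sub-gradient may be discontinuous, he obtains measurability of its uniform error from Stinchcombe and White (1992), and only with respect to the universal completion of the σ-algebra. His theorem is therefore stated in extended probability.

Later work has not, to my knowledge, asked whether such a device is necessary. The closest result is Theorem 1 of Ruan (2024), which implies that over an *open* set the uniform error does not depend on which sub-gradient is chosen. Ruan notes that this fails for closed sets, and he handles measurability by completion and outer measure. Tian and Royset (2025) work on a complete probability space and show that, without differentiability of the limit, uniform laws for convex sub-differentials hold for $d=1$ but can fail for $d\ge2$. Brunel (2025) and Clerico (2026) study the existence of measurable sub-gradients, rather than their suprema.

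Here I give a necessary and sufficient condition on a compact set for the uniform error over it always to be an ordinary random variable. Convexity of the functions turns this question into one about the first-order geometry of the set. When the condition holds, the choice of sub-gradient matters at only countably many points. When it fails, the events in Kemp's theorem can be non-measurable for every sample size, even with a quadratic limit. The condition fails for balls and boxes in dimension two or more, yet holds for some sets homeomorphic to them.

Section 2 sets out the framework and the two theorems. Section 3 applies them to quantile regression, and Section 4 concludes. The theorems are proved in two appendices.

## 2. Framework and Main Results

Let $\Theta\subseteq\mathbb{R}^d$ be open and convex, let $\Gamma\subset\Theta$ be non-empty and compact, and let $\mathcal{C}$ be the set of finite convex functions on $\Theta$. Given a measurable space $(\Omega,\mathcal{F})$, a *stochastic convex function* is a $\mathcal{B}(\Theta)\otimes\mathcal{F}$-measurable map $\lambda$ with $\lambda(\cdot;\omega)\in\mathcal{C}$ for all $\omega$. A *measurable sub-gradient* is a $\mathcal{B}(\Theta)\otimes\mathcal{F}$-measurable map $\nabla^\dagger\lambda$ with $\nabla^\dagger\lambda(\theta;\omega)\in\partial\lambda(\theta;\omega)$ everywhere. For a differentiable $\lambda_0\in\mathcal{C}$, the *uniform error* is

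$$h(\omega)=\sup_{\theta\in\Gamma}\|\nabla^\dagger\lambda(\theta;\omega)-\nabla\lambda_0(\theta)\|.$$

I write $h_n$ for the uniform error of the $n$th member of a sequence. For $f\in\mathcal{C}$, put

$$m(f)=\sup_{\theta\in\Gamma}\min_{v\in\partial f(\theta)}\|v-\nabla\lambda_0(\theta)\|,\qquad E(f)=\Big\{\theta\in\Gamma:\max_{v\in\partial f(\theta)}\|v-\nabla\lambda_0(\theta)\|>m(f)\Big\}.$$

Thus $m(f)$ is the smallest uniform error that a selection of $\partial f$ can have, and $E(f)$ consists of the points at which a different choice would increase it.

For $x\in\Gamma$, let $T(x)$ be the set of *tangent directions* of $\Gamma$ at $x$, that is, of limits of $(\theta_k-x)/\|\theta_k-x\|$ with $\theta_k\in\Gamma\setminus\{x\}$ and $\theta_k\to x$. A unit vector $u$ is an *outward normal* at $x$ if $\langle u,w\rangle\le0$ for all $w\in T(x)$. For a unit vector $t$, let $\pi_t$ be the orthogonal projection onto $t^\perp$. A *wedge with edge $t$* is a set

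$$W(t,e)=\{w\in\mathbb{R}^d:\langle\pi_te,w\rangle>\|\pi_tw\|\},\qquad\text{where }\|\pi_te\|>1.$$

This is the product of the line $\mathbb{R}t$ with an open circular cone in $t^\perp$, which may be arbitrarily narrow when $d\ge3$. For $d=2$ it is an open half-plane, and for $d=1$ there are no wedges. A $C^1$ *arc* is the image of a compact interval under an injective $C^1$ map with non-vanishing derivative.

**Definition.** $\Gamma$ has a *ridge* if there is a $C^1$ arc $\gamma$ such that, for uncountably many $x\in\Gamma\cap\gamma$, some wedge whose edge is the tangent to $\gamma$ at $x$ is disjoint from $T(x)$.

**Theorem 1.** *The following are equivalent:*

(a) *$\Gamma$ has no ridge.*

(b) *$E(f)$ is countable for every $f\in\mathcal{C}$ and every differentiable $\lambda_0\in\mathcal{C}$.*

(c) *$h$ is $\mathcal{F}$-measurable for every measurable space $(\Omega,\mathcal{F})$, every stochastic convex function, every measurable sub-gradient and every differentiable $\lambda_0\in\mathcal{C}$.*

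*Suppose instead that $\Gamma$ has a ridge, and let $\lambda_0$ be any differentiable, strongly convex function on $\Theta$. Take $\Omega=[0,1]^2$ with its Borel σ-algebra $\mathcal{F}$ and Lebesgue measure. Then there exist $\varepsilon_0>0$ and stochastic convex functions $\lambda_n$, converging point-wise to $\lambda_0$ almost surely, with measurable sub-gradients of Baire class two in $(\theta,\omega)$, such that*

$$\{h_n>\varepsilon\}\notin\mathcal{F}\qquad\text{for all }n\ge1\text{ and all }\varepsilon\in(0,\varepsilon_0].$$

The second theorem describes which sets have ridges.

**Theorem 2.**

(a) *If $d=1$ or $\Gamma$ is countable, then $\Gamma$ has no ridge.*

(b) *If $d\ge2$ and uncountably many points of $\Gamma$ have an outward normal, then $\Gamma$ has a ridge. For $d=2$ the converse also holds. In particular, for $d\ge2$, every compact convex set with more than one point has a ridge, as does the closure of every bounded Lipschitz domain.*

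(c) *For every compact $\Gamma\subset\mathbb{R}^d$ and $\varepsilon>0$, there is a homeomorphism $H$ of $\mathbb{R}^d$ with $\sup_\theta\|H(\theta)-\theta\|\le\varepsilon$ such that $H(\Gamma)$ has no ridge.*

**Remark 1.** On a set with no ridge, Theorem 1 of Kemp (2020) holds with the original probability measure in place of its extension. The counterexamples do not contradict that theorem. They concern exact measurability: under any one probability measure, $h$ still agrees almost surely with an $\mathcal{F}$-measurable function.

**Remark 2.** Outward normals do not suffice to detect ridges when $d\ge3$. Let $I$ be a segment with direction $t$, and let $W=W(t,e)$. Adjoin to $I$, for each $k$, a finite $4^{-k}$-dense subset of $\{\theta\notin I+W:\operatorname{dist}(\theta,I)\le2^{-k}\}$. At each point of $I$, the tangent directions of the resulting compact set are exactly the unit vectors outside $W$. The set therefore has a ridge. But $W$ contains no open half-space, so only the countably many adjoined points can have outward normals.

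**Remark 3.** The arc in the definition cannot be required to be $C^2$. Theorem 1.5 of Hart and Kunen (2011) gives a Cantor set, lying on the graph of a convex function, that meets every $C^2$ arc in a finite set. All its points have outward normals, so it has a ridge.

## 3. Relevance for Optimization Based Estimation

In the local expansions of Pollard (1991) and Kemp (2020), the limit is $\lambda_0(\psi)=\frac12\psi'A_0\psi$ with $A_0$ positive definite, and the natural compact sets are balls and boxes. By Theorems 1 and 2, the general result on such sets can be stated in ordinary probability when there is one parameter, but not when there are two or more. Measurability must then come from a restriction on the sub-gradient or on the objective function. The next result gives one of each kind.

**Proposition 1.** *Let $\lambda_0\in\mathcal{C}$ be differentiable. Then $h$ is $\mathcal{F}$-measurable if either:*

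(i) *$\nabla^\dagger\lambda$ is the point-wise limit of maps $s_k$ that are continuous in $\theta$ and measurable in $\omega$; or*

(ii) *each $\lambda(\cdot;\omega)$ is a maximum of finitely many affine functions, and $\Gamma$ is a closed ball.*

Part (i) is an elementary relative of classical projection theorems for sets with σ-compact sections; see Kechris (1995, Theorem 18.18). It shows that Baire class two in Theorem 1 cannot be lowered to class one.

*Proof.* Under (i), compactness of $\Gamma$ gives

$$h=\sup_N\inf_{M\ge N}\ \max_{\theta\in\Gamma}\ \min_{N\le k\le M}\|s_k(\theta;\cdot)-\nabla\lambda_0(\theta)\|,$$

and each maximum over $\Gamma$ is measurable by continuity.

Under (ii), let $f$ be such a maximum and let $x\in E(f)$. Some vertex $v$ of $\partial f(x)$ has $\|v-\nabla\lambda_0(x)\|>m(f)$. The polyhedron $D$ on which the affine piece with slope $v$ is active contains $x$ and has non-empty interior. If that interior met $\Gamma$, then by convexity it would do so arbitrarily close to $x$, contradicting the definition of $m(f)$. As $\Gamma$ is a ball, it follows that $D\cap\Gamma=\{x\}$. Hence $E(f)$ is finite. Such functions $f$ form a σ-compact subset of $\mathcal{C}$, so Lemma 1 of Appendix A applies. ∎

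The usual quantile regression score, built from the indicators $\mathbb{1}_{\{y_i<x_i'\beta\}}$, satisfies (i). Its uniform error is therefore a random variable on every compact set. By (ii), the same holds on balls for every measurable way of treating zero residuals.

On boxes it does not. Let $d,n\ge2$, let $\Gamma=[0,1]^d$, and let $\Omega$ be the sample space with its Borel σ-algebra. The function $n^{-1}\sum_i|y_i-x_i'\beta|$ has sub-gradient $n^{-1}\sum_i\chi_ix_i$, where $\chi_i$ is the sign of $x_i'\beta-y_i$ and may be $\pm1$ at a tie. Put $M=\max_\Gamma\|\nabla\lambda_0\|$ and fix $R>nM$. For $s\in[0,1]$, consider the sample with

$$x_1=x_2=(R,0,\dots,0)',\qquad y_1=R,\qquad y_2=-1-s,$$

and all other observations zero. Choose a Borel set $G\subset(\Gamma\cap\{\beta_1=1\})\times[0,1]$ whose projection $A$ on $[0,1]$ is not Borel. Set $\chi_1=1$ for these samples when $(\beta,s)\in G$, and resolve all other ties by $-1$. Then $h=M$ for $s\notin A$, whereas $h\ge2R/n-M>M$ for $s\in A$. So $h$ is not Borel.

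## 4. Conclusions

For a differentiable limit, the uniform error of a measurable sub-gradient over a compact set is guaranteed to be measurable, without completing the σ-algebra, exactly when the set has no ridge. In the plane this means that only countably many of its points have an outward normal. The extension used by Kemp (2020) thus cannot be dropped from his general theorem on non-trivial convex sets in dimension two or more. It can be dropped for a scalar parameter and for the usual quantile regression score.

## Appendix A. Proof of Theorem 1

Write $g=\nabla\lambda_0$, which is continuous by Corollary 25.5.1 of Rockafellar (1970). Give $\mathcal{C}$ the Polish topology of uniform convergence on compact sets. I use the following published results.

- The correspondence $(f,\theta)\mapsto\partial f(\theta)$ is upper hemicontinuous, with non-empty compact convex values (Rockafellar, 1970, Theorems 23.4 and 24.5).
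- A Borel subset of a product of Polish spaces with countable sections is a countable union of graphs of Borel maps defined on Borel sets (the Lusin–Novikov theorem; Kechris, 1995, Theorem 18.10).
- There are analytic subsets of $[0,1]$ that are not Borel, and every uncountable analytic set contains a Cantor set (Kechris, 1995, Theorems 14.2 and 29.1).
- For $d\ge2$, every uncountable closed subset of $\mathbb{R}^d$ contains a Cantor set lying on a $C^1$ arc (Hart and Kunen, 2011, Theorem 1.3).

**Lemma 1.** *Let $\mathcal{D}\subseteq\mathcal{C}$ be a Borel set that contains every $\lambda(\cdot;\omega)$. If $E(f)$ is countable for all $f\in\mathcal{D}$, then $h$ is $\mathcal{F}$-measurable.*

*Proof.* The minimum and maximum of $\|v-g(\theta)\|$ over $v\in\partial f(\theta)$ are respectively lower and upper semicontinuous in $(f,\theta)$. Hence $m$ is lower semicontinuous, and $\{(f,\theta):f\in\mathcal{D},\ \theta\in E(f)\}$ is Borel. By the Lusin–Novikov theorem there are Borel maps $\xi_k:\mathcal{D}\to\Gamma$ with $E(f)\subseteq\{\xi_k(f):k\ge1\}$.

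The map $\omega\mapsto f_\omega=\lambda(\cdot;\omega)$ is measurable, because evaluations generate the Borel σ-algebra of $\mathcal{C}$. Now $h(\omega)\ge m(f_\omega)$, and the error at any point outside $E(f_\omega)$ is at most $m(f_\omega)$. Therefore

$$h(\omega)=\max\Big\{m(f_\omega),\ \sup_k\big\|\nabla^\dagger\lambda(\xi_k(f_\omega);\omega)-g(\xi_k(f_\omega))\big\|\Big\},$$

which is $\mathcal{F}$-measurable. ∎

**Lemma 2.** *If $E(f)$ is uncountable for some $f$ and $\lambda_0$, then $\Gamma$ has a ridge.*

*Proof.* Every point of $E(f)$ is a point of non-differentiability of $f$, so $d\ge2$. By upper semicontinuity $E(f)$ is σ-compact. It therefore meets some $C^1$ arc $\gamma$ in an uncountable set.

Parametrize $\gamma$ by arc length. At an interior point $x\in\Theta$ of $\gamma$ with unit tangent $t$, the right and left derivatives of $f$ along $\gamma$ are the maximum and minimum of $\langle v,t\rangle$ over $v\in\partial f(x)$. They differ at only countably many points, since subtracting a linear function with rational slope turns any such point into a strict local extremum. Hence, for uncountably many $x\in E(f)\cap\gamma$, the quantity $\langle v-g(x),t\rangle$ has the same value $c$ for all $v\in\partial f(x)$.

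Fix such an $x$. If $T(x)$ is empty, any wedge with edge $t$ will do. Otherwise choose $v^*\in\partial f(x)$ with $\|v^*-g(x)\|>m(f)$. Let $w\in T(x)$ arise from $\theta_k\to x$, and choose $v_k\in\partial f(\theta_k)$ with $\|v_k-g(\theta_k)\|\le m(f)$. Along a subsequence, $v_k\to v\in\partial f(x)$ with $\|v-g(x)\|\le m(f)$. Monotonicity gives $\langle v_k-v^*,\theta_k-x\rangle\ge0$, so $\langle v^*-v,w\rangle\le0$. Since $v^*-v\perp t$,

$$\langle\pi_t(v^*-g(x)),w\rangle\le\langle\pi_t(v-g(x)),w\rangle\le\rho\|\pi_tw\|,\qquad\rho=\sqrt{m(f)^2-c^2}.$$

Also $\|\pi_t(v^*-g(x))\|>\rho$. For $\rho'$ strictly between these two numbers, $W(t,(v^*-g(x))/\rho')$ is a wedge disjoint from $T(x)$. ∎

Lemmas 2 and 1 show that (a) implies (b) and that (b) implies (c). It remains to prove the last assertion of the theorem, which also shows that (c) implies (a). The difficulty is that a ridge gives only first-order information, which need not be compatible with convexity. The next lemma shows that, on a sufficiently thin Cantor set, a single convex function with small gradient absorbs all the remainder terms.

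**Lemma 3.** *Let $K\subset\mathbb{R}^d$ be compact and uncountable, let $\delta>0$, and let $\mu:(0,\infty)\to[0,\infty)$ be non-decreasing with $\mu(0+)=0$. There exist $r>0$, a Cantor set $C\subseteq K$ of diameter at most $r$, and $\delta$-Lipschitz convex $C^1$ functions $\kappa\ge0$ and $Q$ on $\mathbb{R}^d$ such that:*

(i) *$\kappa(0)=0$, and $\kappa(w)\ge\|w\|\,\mu(\|w\|)$ for $0<\|w\|\le r$;*

(ii) *$Q-\kappa(\cdot-x)$ is convex for every $x\in C$.*

*Proof.* For $\rho>0$ let $\eta_\rho(w)=(\rho^2+\|w\|^2)^{1/2}-\rho$. This function is smooth, convex and 1-Lipschitz, and $\eta_\rho(w)\ge\|w\|/3$ when $\|w\|\ge\rho$. Its second derivative in a unit direction $t$ is

$$\frac{\rho^2+\|\pi_tw\|^2}{(\rho^2+\|w\|^2)^{3/2}}.$$

Moving $w$ by at most $\rho$ changes each of $\rho^2+\|\pi_tw\|^2$ and $\rho^2+\|w\|^2$ by a factor of at most 3. Since $3^{5/2}<16$,

$$16\,\eta_\rho(\cdot-z)-\eta_\rho(\cdot-x)\ \text{ is convex whenever }\|x-z\|\le\rho.\tag{A.1}$$

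Passing to a subset, assume that $K$ is perfect. Put $a_k=4^{-k}\delta/16$. For $k\ge0$, choose inductively radii $r_k\downarrow0$ with $\mu(r_k)\le a_{k+1}/3$, together with sets $F_k\subset K$ of $2^k$ points. Do this so that the closed balls of radius $r_k/2$ about the points of $F_k$ are disjoint, and each contains in its interior two balls of the next generation. Let $C$ be the resulting Cantor set, let $r=r_0$, and define

$$\kappa=\sum_{k\ge1}a_k\eta_{r_k},\qquad Q=16\sum_{k\ge1}a_k\sum_{z\in F_k}\eta_{r_k}(\cdot-z).$$

As $16\sum_{k\ge1}2^ka_k=\delta$, both functions are $C^1$ and $\delta$-Lipschitz. If $r_{k+1}<\|w\|\le r_k$, then $\kappa(w)\ge a_{k+1}\|w\|/3\ge\mu(r_k)\|w\|$, which gives (i). Each $x\in C$ is within $r_k$ of $F_k$ for every $k$, so (ii) follows by summing (A.1). ∎

**Lemma 4.** *If $\Gamma$ has a ridge, there exist a Cantor set $C\subseteq\Gamma$, constants $0<a<b$ and $B>0$, an $a$-Lipschitz convex function $q$ on $\mathbb{R}^d$, and a continuous map $v:C\to\mathbb{R}^d$ with $\|v(x)\|\ge b$, such that*

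$$q(\theta)\ge\ell_x(\theta):=q(x)+\langle v(x),\theta-x\rangle-B\|\theta-x\|^2\qquad\text{for all }x\in C,\ \theta\in\Gamma.$$

*Proof.* Let $\gamma$ be the arc in the definition, with unit tangent $t_x$ at $x$, and write $\pi_x=\pi_{t_x}$.

First, I make the wedges uniform. If $W(t,e)$ is a wedge, $0<\beta<1$ and $\|e'-\beta e\|\le1-\beta$, then $\langle\pi_te',w\rangle>\|\pi_tw\|$ implies $w\in W(t,e)$. Taking $\beta$ close to one shows that every wedge contains a wedge $W(t,e')$ with $e'$ rational. Hence there is a single $e$ for which

$$K_0=\{x\in\Gamma\cap\gamma:\ \|\pi_xe\|>1,\ T(x)\cap W(t_x,e)=\emptyset\}$$

is uncountable. The last condition on $x$ says that

$$\varepsilon_k(x)=\sup_{\theta\in\Gamma,\ 0<\|\theta-x\|<1/k}\frac{\big(\langle\pi_xe,\theta-x\rangle-\|\pi_x(\theta-x)\|\big)^+}{\|\theta-x\|}\ \longrightarrow\ 0,$$

where an empty supremum is zero. Each $\varepsilon_k$ is lower semicontinuous, so $K_0$ is Borel and carries a non-atomic probability measure. By Egorov's theorem and inner regularity, $\varepsilon_k\to0$ uniformly on some uncountable compact $K\subseteq K_0$. Since $\gamma$ is $C^1$, there is then a function $\mu$ as in Lemma 3 such that, for $x\in K$,

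$$\langle\pi_xe,\theta-x\rangle\le\|\pi_x(\theta-x)\|+\|\theta-x\|\,\mu(\|\theta-x\|),\qquad\theta\in\Gamma\setminus\{x\},\tag{A.2}$$

$$\|\pi_x(y-x)\|\le\|y-x\|\,\mu(\|y-x\|),\qquad y\in K\setminus\{x\}.\tag{A.3}$$

Second, define $\delta>0$ by $\min_{x\in K}\|\pi_xe\|=1+6\delta$, and apply Lemma 3. Put

$$R(\theta)=\max_{x\in C}\big\{\|\pi_x(\theta-x)\|-\kappa(\theta-x)\big\},\qquad q=R+2Q,\qquad v(x)=\pi_xe+2\nabla Q(x).$$

By Lemma 3(ii), $R+Q$ is a maximum of convex functions, so $q$ is convex. It is Lipschitz with constant $a=1+3\delta$, whereas $\|v(x)\|\ge b=1+4\delta$. By (A.3) and Lemma 3(i), $R=0$ on $C$.

Let $x\in C$ and $\theta\in\Gamma$ with $\|\theta-x\|\le r$. Using (A.2), and then the convexity of $Q-\kappa(\cdot-x)$ together with $\nabla\kappa(0)=0$,

$$\begin{aligned}q(\theta)&\ge\|\pi_x(\theta-x)\|-\kappa(\theta-x)+2Q(\theta)\\&\ge\langle\pi_xe,\theta-x\rangle+2\,[Q(\theta)-\kappa(\theta-x)]\\&\ge q(x)+\langle v(x),\theta-x\rangle.\end{aligned}$$

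For $\|\theta-x\|>r$, the required inequality follows from the Lipschitz bound on $q$ on taking $B=(a+\max_C\|v\|)/r$. ∎

To finish the proof, let $\Gamma$ have a ridge, and choose $\alpha>0$ such that $\lambda_0-\alpha\|\cdot\|^2$ is convex. With the notation of Lemma 4, put

$$\varphi=\max\Big\{q,\ \max_{x\in C}\ell_x\Big\},\qquad c_n(\omega)=\frac{\alpha}{B}\,\omega_2^n,\qquad\lambda_n=\lambda_0+c_n\varphi,$$

where $\omega=(\omega_1,\omega_2)\in[0,1]^2$. The function $\lambda_n$ is the maximum of the convex functions $\lambda_0+c_nq$ and $\lambda_0+c_n\ell_x$, so it is convex. It tends to $\lambda_0$ whenever $\omega_2<1$. By Lemma 4, $\varphi=q$ on $\Gamma$, and $\varphi(x)=\ell_x(x)$ for $x\in C$. A sub-gradient of a convex minorant at a point of contact is a sub-gradient of $\lambda_n$. Therefore

$$g(\theta)+c_n\partial q(\theta)\subseteq\partial\lambda_n(\theta)\quad(\theta\in\Gamma),\qquad g(x)+c_nv(x)\in\partial\lambda_n(x)\quad(x\in C).$$

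Let $A\subset[0,1]$ be analytic and not Borel. It is the projection of a closed subset of $\mathbb{N}^{\mathbb{N}}\times[0,1]$, and $\mathbb{N}^{\mathbb{N}}$ embeds in $C$ as a $G_\delta$ set. So $A$ is the projection of a $G_\delta$ set $G\subseteq C\times[0,1]$. Writing $\partial^\circ$ for the sub-gradient of least norm, define

$$\nabla^\dagger\lambda_n(\theta;\omega)=\begin{cases}g(\theta)+c_nv(\theta),&(\theta,\omega_1)\in G,\\ g(\theta)+c_n\partial^\circ q(\theta),&\theta\in\Gamma,\ (\theta,\omega_1)\notin G,\\ \partial^\circ\lambda_n(\theta;\omega),&\theta\notin\Gamma.\end{cases}$$

The point $\partial^\circ f(\theta)$ lies in an open set $U$ exactly when, for some rational $\rho$, the set $\partial f(\theta)\cap\{\|v\|\le\rho\}$ is non-empty and contained in $U$. These are respectively a closed and an open condition on $(f,\theta)$. Thus each of the three formulae is of Baire class one. Each is used on a $G_\delta$ or an $F_\sigma$ set, so $\nabla^\dagger\lambda_n$ is of Baire class two.

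Finally, $h_n\ge bc_n$ if $\omega_1\in A$, while $h_n\le ac_n$ if $\omega_1\notin A$. Given $n$ and $0<\varepsilon\le\varepsilon_0:=a\alpha/B$, choose $\omega_2$ so that $ac_n=\varepsilon$. The section of $\{h_n>\varepsilon\}$ at this $\omega_2$ is $A$, so $\{h_n>\varepsilon\}$ is not Borel. ∎

## Appendix B. Proof of Theorem 2

Part (a) is immediate from the definition.

For part (b), the pairs $(x,u)$ with $u$ an outward normal at $x$ form a Borel set, by the argument used for $K_0$ above. The points having an outward normal therefore form an analytic set. If it is uncountable, it meets some $C^1$ arc $\gamma$ in an uncountable set. All but countably many points $x\in\Gamma\cap\gamma$ are limits of $\Gamma\cap\gamma$ from both sides along $\gamma$. At such a point $\pm t_x\in T(x)$, so any outward normal $u$ is orthogonal to $t_x$, and $W(t_x,2u)$ misses $T(x)$. Hence $\Gamma$ has a ridge.

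For $d=2$ the converse holds because wedges are open half-planes. The two examples have uncountably many points with outward normals, by the supporting hyperplane theorem and Rademacher's theorem respectively.

For part (c), assume $d\ge2$. I construct $H$ so that every unit vector is a tangent direction at all but countably many points of $H(\Gamma)$. Such a set has no ridge. The following lemma deals with one direction at a time.

**Lemma 5.** *Let $A\subset\mathbb{R}^d$ be compact, and let $\delta:\mathbb{R}^d\to[0,\sigma]$ be 1-Lipschitz with $S=A\cap\{\delta=0\}$ countable. Let $V=\{w:\langle u,w\rangle>L\|\pi_uw\|\}$, where $\|u\|=1$ and $L\ge1$. There exist a homeomorphism $G$ of $\mathbb{R}^d$ and a countable compact set $S'$, with $S\subseteq S'\subseteq G(A)$, such that:*

(i) *$\|G(\theta)-\theta\|\le\delta(\theta)$ for all $\theta$, and $G(\theta)=\theta$ if $\operatorname{dist}(\theta,A)>\sigma$;*

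(ii) *$G(A)\setminus S'$ is contained in the open set*
$$O=\{\theta:\ p-\theta\in V\text{ and }\|p-\theta\|<3\sigma\text{ for some }p\in S'\}.$$

*Proof.* Assume $A\ne S$, since otherwise the identity will do. Write $\theta=(z,y)$ with $y=\langle u,\theta\rangle$, and call $u$ vertical. Choose points $x_i=(z_i,y_i)\in A\setminus S$ so that, with $\tau_i=\delta(x_i)/3$, the open balls of radius $\tau_i/(L+2)$ about them cover $A\setminus S$. Taking a finite cover of each compact set $A\cap\{2^{-l-1}\le\delta\le2^{-l}\}$ ensures that $\tau_i\to0$ if there are infinitely many points.

Let $A_i$ be the intersection of $A$ with the vertical line through $x_i$. By compactness, $\operatorname{dist}(\theta,A_i)\to0$ uniformly over $\theta\in A$ as $z\to z_i$. So there is a continuous function $m_i$ with $m_i(0)=0$, $m_i(t)\ge t$, and

$$m_i(\|z-z_i\|)\ge(L+2)\operatorname{dist}(\theta,A_i)\qquad\text{for all }\theta\in A.$$

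Define

$$k_i(\theta)=\big(\tau_i-\tfrac12|y-y_i|-m_i(\|z-z_i\|)\big)^+,\qquad k=\max_ik_i,\qquad G(\theta)=\theta+k(\theta)u.$$

If $k_i(\theta)>0$, then $\|\theta-x_i\|<2\tau_i$, and so $k_i(\theta)\le\tau_i\le\delta(\theta)$. This gives (i). The function $k$ is continuous, has compact support and is $\frac12$-Lipschitz in $y$. Hence $G$ is a homeomorphism that is increasing on each vertical line.

I claim that for each $\theta\in A\setminus S$ there exist $i$ and $b\in A_i$ with

$$\|\theta-x_i\|<2\tau_i,\qquad\|b-x_i\|\le3\tau_i,\qquad G(b)-G(\theta)\in V\cup\{0\}.$$

Write $D=\|\theta-b\|$, which bounds the horizontal part of $G(b)-G(\theta)$. There are two cases.

- If $k(\theta)=0$, take $b=x_i$ with $D<\tau_i/(L+2)$. The vertical part is at least $\tau_i-D>LD$.
- If $k(\theta)=k_i(\theta)>0$, take $b$ to be a nearest point of $A_i$ to $\theta$. Then $(L+2)D\le m_i(\|z-z_i\|)<\tau_i$, and $k(b)\ge k(\theta)+(L+2)D-D/2$. The vertical part is at least $(L+\frac12)D$, which exceeds $LD$ unless $b=\theta$.

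This proves the claim. Let $p_i$ be the image under $G$ of the highest point of $A_i$ within distance $3\tau_i$ of $x_i$. With $i$ as in the claim,

$$p_i-G(\theta)\in V\cup\{0\},\qquad\|p_i-G(\theta)\|\le5\tau_i+\sigma/3<3\sigma.$$

Put $S'=S\cup\{p_i\}$. The $p_i$ can accumulate only in $S$, so $S'$ is compact, and (ii) holds. ∎

Choose unit vectors $u_j$ having every unit vector as a cluster point. Start from $H_0=\mathrm{id}$ and $S_0=\emptyset$. At step $j\ge1$, apply Lemma 5 to $A=H_{j-1}(\Gamma)$ with $u=u_j$, $L=j$, $\sigma=2^{-j}\varepsilon_j$ and

$$\delta(\theta)=2^{-j}\min\Big\{\varepsilon_j,\ \operatorname{dist}(\theta,S_{j-1}),\ \min_{1\le i<j}\operatorname{dist}(\theta,\mathbb{R}^d\setminus O_i)\Big\}.$$

Call the resulting objects $G_j$, $S_j$ and $O_j$, and put $H_j=G_j\circ H_{j-1}$. Here $\varepsilon_j\in(0,\min\{\varepsilon,1\}]$ is chosen so that, for all $1\le i<j$,

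$$4\varepsilon_j\le\inf\{\|H_i(\theta)-H_i(\theta')\|:\|\theta-\theta'\|\ge1/i\}.$$

The infimum is positive because $H_i$ is a homeomorphism equal to the identity outside a bounded set.

Step $j$ fixes $S_{j-1}$. For $i<j$, it leaves each point at no less than $1-2^{-j}$ times its previous distance from $\mathbb{R}^d\setminus O_i$. By induction, $H_j(\Gamma)\setminus S_j\subseteq O_i$ for all $i\le j$. In particular the zero set of $\delta$ in $A$ at step $j$ is exactly $S_{j-1}$, so the lemma does apply.

The maps $H_j$ converge uniformly to a continuous map $H$ within $\varepsilon$ of the identity. The choice of the $\varepsilon_j$ makes $H$ injective. It equals the identity outside a bounded set, so it is a homeomorphism of $\mathbb{R}^d$ by invariance of domain. Also $S_j\subseteq H(\Gamma)$ for every $j$.

Now let $x=H(\theta)$, with $\theta\in\Gamma$, lie outside the countable set $\bigcup_jS_j$. For each $j$ we have $H_j(\theta)\notin S_j$, so $H_j(\theta)\in O_j$. Since $\prod_k(1-2^{-k})>0$, it follows that $x\in O_j$. Thus there are points $p_j\in H(\Gamma)\setminus\{x\}$ with $p_j\to x$ such that the angle between $p_j-x$ and $u_j$ is less than $\arctan(1/j)$. Every unit vector is therefore a tangent direction of $H(\Gamma)$ at $x$. ∎

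## References

Andersen, P., Gill, R., 1982. Cox's regression model for counting processes: A large sample study. Annals of Statistics 10, 1100–1120.

Brunel, V.-E., 2025. Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.

Clerico, E., 2026. Borel selection of dominating hyperplanes. arXiv:2603.19973.

Hart, J.E., Kunen, K., 2011. Arcs in the plane. Topology and its Applications 158. arXiv:0906.2753.

Kechris, A.S., 1995. Classical Descriptive Set Theory. Springer, New York.

Kemp, G.C.R., 2020. Uniform convergence in extended probability of sub-gradients of convex functions. Economics Letters 188.

Pollard, D., 1991. Asymptotics for least absolute deviations regression estimators. Econometric Theory 7, 186–199.

Rockafellar, R., 1970. Convex Analysis. Princeton University Press, Princeton.

Ruan, F., 2024. On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv:2405.10289.

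Stinchcombe, M.B., White, H., 1992. Some measurability results for extrema of random functions over random sets. The Review of Economic Studies 59, 495–514.

Tian, L., Royset, J.O., 2025. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.
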